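# THE LENGTH OF STEEPEST ASCENT PATHS ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest ascent, with each step ending at the first relative maximum on its ray, is applied to polynomials of degree at most $k$ in $d$ variables. The paths lying in the unit ball have length bounded in terms of $d$ and $k$ if and only if $d\le2$ or $k\le2$. For all other $d,k$, and polynomials bounded by 1 on the ball, the greatest length covered there before the gradient norm falls below $\delta$ has exact order $\log\log(1/\delta)$.

## 1. Introduction

A *steepest ascent step* for $f$ goes from a nonstationary point $p_n$, in the direction $\nabla f(p_n)$, to the first relative maximum $p_{n+1}$ of $f$ on that ray. This is Curry's rule [2]. The process stops if the gradient vanishes or the ray has no relative maximum. The polygon through the $p_n$ is the *ascent path*.

Wolfe [1, §§6–7] showed how irregular such a path can be, and asked what nontrivial properties it has. His bounded example is not analytic, and the nonconvergent examples of Bolte and Pauwels [3] are built by smooth interpolation. For polynomials there is a natural candidate property. D'Acunto and Kurdyka [4] proved that a trajectory of $\dot p=\nabla f(p)$ in the unit ball has length bounded in terms of the dimension and the degree alone. We ask whether the ascent path shares this property.

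Earlier results suggest that it should. Each bounded path converges, by a theorem of Absil, Mahony and Andrews [5] (see §2). Josz [6] bounds the length uniformly in the starting point when the step multipliers are sufficiently small. Gupta, Balakrishnan and Ramdas [7] bound it under convexity or linear convergence hypotheses. None of these gives a uniform bound for exact steps on a general polynomial.

We find that the property holds in the plane and for quadratics, and in no other case. It fails already for the single cubic

$$f(x,y,z)=y(1-x^2)-y^2+2z^2,$$

whose ascent paths can cross the unit ball back and forth any number of times.

Section 2 collects the tools, and §3 treats the plane and quadratics. In §4 we prove the general upper bound, of order $\log\log(1/\delta)$, which also covers inexact steps. Section 5 shows that the cubic attains this order. It also gives a quartic that does so while being strictly concave on every line searched, so the effect does not depend on which maximum a line search selects. Section 6 lists some problems.

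## 2. Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$.

DEFINITION. $L(d,k)$ is the supremum of the lengths of finite steepest ascent paths contained in $B$, over all polynomials $f$ of degree at most $k$. $L(d,k,\delta)$ is the same supremum under the restrictions that $|f|\le1$ on $B$ and that $|\nabla f|\ge\delta$ at the start of every step.

A polynomial increases strictly along its ascent path. Hence the path never meets itself, and of two points on it, the one with the larger value comes later. Consecutive steps are orthogonal.

LEMMA 1. *Let $\varphi$ be a polynomial of degree at most $k$ whose oscillation on an interval $J$ is at most $D$. Then $|\varphi'|\le k^2D/|J|$ on $J$, and $|\varphi'|\le\frac32k^2D/|J|$ within distance $|J|/(8k^2)$ of $J$.*

*Proof.* The first assertion is Markov's inequality. By Chebyshev's growth inequality, enlarging $J$ by $h$ at each end multiplies the bound by at most $T_k(1+2h/|J|)\le\cosh(2k\sqrt{h/|J|})$. Finally $\cosh(1/\sqrt2)<\frac32$. Both inequalities are in [8, §5.1]. ∎

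In particular, every steepest ascent step satisfies

$$f(p_{n+1})-f(p_n)\ \ge\ \theta\,|\nabla f(p_n)|\,|p_{n+1}-p_n| \tag{1}$$

with $\theta=k^{-2}$. For strictly increasing values, (1) is the hypothesis under which [5] proves that a bounded sequence converges when $f$ is analytic. It also holds, with a suitable $\theta$, for any steps that have Wolfe's property (iii) and meet his angle condition [1, §§3, 5].

We use three standard facts about semialgebraic sets [9], [10].

* (S1) Sets defined from semialgebraic sets by quantifiers are semialgebraic. From a semialgebraic family of nonempty sets, a point can be selected semialgebraically.
* (S2) In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.
* (S3) A semialgebraic function of $R$ that tends to zero as $R\to\infty$ is $O(R^{-\alpha})$ for some $\alpha>0$.

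## 3. The bounded cases

In one variable a path has at most one step. In two variables, as Wolfe observes, a rotation makes the steps alternately horizontal and vertical. We show that two parallel steps can run side by side only if certain algebraic curves move sideways between them.

THEOREM 1. *$L(2,k)\le Ck^3$, where $C$ is an absolute constant.*

*Proof.* By symmetry it suffices to bound the total length of the horizontal steps. Each of these starts at a zero of $f_y$, and each vertical step ends at one. If $f_xf_y\equiv0$ there is at most one step, so assume otherwise.

Let $F$ be the square-free part of $(x^2-4)f_xf_y$; its degree is at most $2k$. Remove from $[-1,1]$ its endpoints and the $O(k^2)$ heights $y$ at which the leading coefficient or the discriminant of $F$, as a polynomial in $x$, vanishes. The horizontal steps at any one removed height have total length at most 2.

Over each remaining interval of heights, the zeros of $F$ with $|x|\le2$ form at most $2k$ disjoint analytic graphs $x=\gamma(y)$. On each graph, each of $f_x,f_y$ vanishes identically or nowhere. All but finitely many vertical lines contain at most $2k$ zeros of $F$. Therefore

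$$\text{the total variation of all these functions }\gamma\text{ is at most }8k. \tag{2}$$

Among the graphs, consider those on which $f_y=0$, together with the lines $x=\pm2$. Call the open region between two consecutive ones, $\gamma_-<\gamma_+$, a *cell*. There are $O(k^3)$ cells, and their boundaries cut the horizontal steps into *pieces*.

Fix a cell and consider its rightward pieces; leftward pieces are treated alike. Each starts on $\gamma_-$. All of them end on the same graph $\beta$, namely the first graph after $\gamma_-$ across which $f_x$ changes sign, or $\gamma_+$ if that comes sooner. Reflecting $y$ if necessary, suppose that $f_y>0$ in the cell.

Let $P=[a,e]\times\{b\}$ be one of these pieces, of length $\ell=e-a$. Let $P'$ be the next one above it, at height $b'$. Let $\omega$ be the sum of the variations of $\gamma_-,\beta,\gamma_+$ on $[b,b']$. We claim that

$$\ell\le100k^2\omega. \tag{3}$$

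Suppose not, and put $J=[a+\omega,e-\omega]$. The rectangle $J\times[b,b']$ lies in the closure of the cell, with its bottom in $P$ and its top in $P'$. Since $f_y>0$ in the cell, $P'$ comes later than $P$. Write $U,V$ for the initial and final values of $f$ on $P$, and $U',V'$ for those on $P'$. Then

$$U<V\le U'<V',$$

and $U\le f\le V'$ on the rectangle. Put $D=V'-U$. Lemma 1, applied on each horizontal line, gives

$$|f_x|\le2k^2D/\ell\quad\text{on }Q=[a-\omega,e+\omega]\times[b,b'].$$

Along a horizontal segment, and also along a graph on which $f_y=0$, we have $df=f_x\,dx$. On such curves in $Q$, a total horizontal travel of $\omega$ therefore changes $f$ by at most $D/50$. Following $\gamma_-$ gives

$$U'-U\le D/50.$$

*Case 1: $\gamma_+$ takes the value $e$ on $[b,b']$.* Then its graph lies in $Q$. It is not the line $x=2$, so $f_y=0$ on it. Go from the end of $P$ horizontally to $\gamma_+$, along $\gamma_+$ to height $b'$, and horizontally to the end of $P'$. The horizontal travel is at most $4\omega$, so $V'-V\le4D/50$. Hence
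$$D\le(V'-V)+(U'-U)\le D/10,$$
a contradiction.

*Case 2: $\gamma_+>e$ on $[b,b']$.* Then $\{e\}\times[b,b']$ lies inside the cell. The step containing $P$ ends at $(e,b)$, and the next step goes upward. It cannot end while $f_y>0$, so it passes through $(e,b')$. It precedes $P'$, so $f(e,b')\le U'$. But $(e,b')$ is within horizontal distance $\omega$ of the end of $P'$. Thus $V'-U'\le D/50$ and $D\le2D/50$, again a contradiction.

This proves (3). Sum it over consecutive pairs in all cells. Each graph is counted at most three times, so by (2) the sum is $O(k^3)$. One rightward piece per cell is left over, and these also total $O(k^3)$. ∎

The next theorem does not assume concavity. It starts from the recurrence for the gradient that Wolfe uses in [1, Theorem 4].

THEOREM 2. *$L(d,2)<\infty$ for every $d$.*

*Proof.* Diagonalize the Hessian, with eigenvalues $h_1\ge\dots\ge h_d$. If $g$ is the gradient, the step $\Delta=tg$, $t>0$, replaces $g_i$ by $(1+th_i)g_i$. Orthogonality of consecutive gradients gives

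$$\sum_i(1+th_i)g_i^2=0. \tag{4}$$

Call the step *good* if some index $j$ has $th_j\ge-\frac32$ and $|g_j|\ge\max_i|g_i|/(3d)$.

If $h_i\ge0$, the sign of $g_i$ never changes; put $w_i=-x_i\operatorname{sign}g_i$. If $h_i<0$, let $w_i$ be the distance from $x_i$ to the value at which $g_i$ vanishes. Each $w_i$ is a 1-Lipschitz function. It decreases by at least $|\Delta_i|/3$ on any step with $th_i\ge-\frac32$.

Put $\varepsilon=1/(20d^2)$ and $W=\sum_i\varepsilon^iw_i$. On a good step, the $w_i$ with $i<j$ do not increase, and $|\Delta_j|\ge|\Delta|/(3d^2)$. So $W$ decreases by at least

$$\varepsilon^j\Big(\frac1{9d^2}-\frac{\varepsilon}{1-\varepsilon}\Big)|\Delta|\ \ge\ \varepsilon^{d+1}|\Delta|.$$

On any other step, let $i$ maximize $|g_i|$. Then $th_i<-\frac32$. By (4), some $j$ satisfies
$$(1+th_j)g_j^2\ge|1+th_i|\,g_i^2/d.$$
Here $th_j>-1$, so $|g_j|<|g_i|/(3d)$. It follows that

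$$(1+th_j)|g_j|>|1+th_i|\,|g_i|,\qquad 1+th_j>9d\,|1+th_i|>1+t|h_i|.$$

The first inequality says that $|g_j|>|g_i|$ after the step. The second gives $h_j>|h_i|$, so this remains true at all later steps. Thus $i$ never maximizes $|g_i|$ again, and at most $d$ steps fail to be good.

The oscillation of $W$ on $B$ is less than 1. Each of the at most $d+1$ runs of good steps therefore has length at most $\varepsilon^{-d-1}$, and $L(d,2)\le(d+1)\varepsilon^{-d-1}+2d$. ∎

## 4. The length theorem

In this section $f$ has degree at most $k$ and $|f|\le1$ on $B$. Constants, including those in $O(\cdot)$, depend only on $d$ and $k$. For $\delta>0$ define

$$m(v)=\max\{\,1/|\nabla f(p)|:\ p\in B,\ f(p)=v,\ |\nabla f(p)|\ge\delta\,\},$$

with $m(v)=0$ if there is no such $p$. By (S1), $m$ is semialgebraic jointly in $v$, $\delta$ and the coefficients of $f$. Part (a) of the next lemma is the argument of Kurdyka [11] and of D'Acunto and Kurdyka [4].

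LEMMA 2. (a) $\int m(v)\,dv\le C$.

(b) *There is $\alpha\in(0,1]$ with the following property. If $a\in\mathbb R$, $r>0$, $R\ge2$, and $w\,m(a+w)\ge\lambda$ for all $w\in(r,Rr)$, then $\lambda\le CR^{-\alpha}$.*

*Proof.* (a) Select semialgebraically a point $p(v)$ attaining the maximum. Differentiating $f(p(v))=v$ gives $m(v)\le|p'(v)|$ for all but finitely many $v$ in its domain. By (S2), the coordinates of $p(v)$ have a bounded number of monotone pieces. Each piece has variation at most 2.

(b) Let $\Lambda(R)$ be the supremum of such $\lambda$ over all $f,\delta,a,r$. By (a), $\Lambda(R)\le C/\log R$. By (S1), $\Lambda$ is semialgebraic, so (S3) applies. ∎

THEOREM 3. *Let $f$ be as above, $0<\delta\le e^{-e}$ and $\theta>0$. Suppose that $p_0,\dots,p_N\in B$ satisfy (1) and $|\nabla f(p_n)|\ge\delta$ for all $n<N$. Then*

$$\sum_{n<N}|p_{n+1}-p_n|\ \le\ C\Big(\frac1\theta+\log\log\frac1\delta\Big).$$

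*Proof.* Discard steps of length zero. The values $v_n=f(p_n)$ then increase strictly, and the step lengths $\ell_n$ satisfy

$$\ell_n\le2,\qquad \ell_n\le\theta^{-1}m(v_n)(v_{n+1}-v_n). \tag{5}$$

We shall cut $[-1,1]$ at $O(\log\log(1/\delta))$ points. Each cut belongs to at most two of the intervals $[v_n,v_{n+1}]$, and so accounts for length at most 4. It suffices to show that the remaining steps have total length $O(1/\theta)$.

First cut $[-1,1]$ into $O(1)$ open intervals on which $m$ is monotone. Where $m$ is nondecreasing, (5) bounds the total length by $\theta^{-1}\int m$.

Now let $m$ be nonincreasing on $(a,b)$. Cut at $a+\delta$ if this lies in $(a,b)$. Since $m\le1/\delta$, the steps below $a+\delta$ have total length at most $1/\theta$. By (S2), the rest of $(a,b)$ can be cut into $O(1)$ intervals on which $(v-a)m(v)$ is monotone.

In the variable $u=\log(v-a)$, each of these becomes an interval $J$ of length at most $\log(2/\delta)$. Put $h(u)=e^um(a+e^u)$, and let $D(u)$ be the distance from $u$ to the nearer end of $J$. Since $m$ is nonincreasing on $(a,b)$, we have $h\le\int m\le C$. Since $h$ is monotone on $J$, it is at least $h(u)$ on an interval of length $D(u)$ to one side of $u$. Lemma 2(b) therefore gives

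$$h(u)\le Ce^{-\alpha D(u)}\qquad(u\in J).$$

Let $q=1+\alpha/2$. Cut $J$ at its midpoint and wherever $D=q^j$, $j=0,1,\dots$. This uses $O(\log\log(1/\delta))$ cuts. For a step between adjacent cuts, the increment $\Delta u=u_{n+1}-u_n$ is at most $1+\alpha D(u_n)/2$. By (5),

$$\ell_n\le\theta^{-1}h(u_n)(e^{\Delta u}-1)\le C\theta^{-1}e^{-\alpha D(u_n)/2}\,\Delta u.$$

These steps have total length at most

$$C\theta^{-1}\Big(1+\sum_{j\ge0}q^je^{-\alpha q^j/2}\Big)=O(1/\theta).\qquad∎$$

## 5. Some long ascent paths

The double logarithm came from counting cuts, but steepest ascent can really spend that much length. Both examples below have saddle points joined by straight segments on which $f=0$. A step in the plane $z=0$, running beside such a segment at a distance of order $Y$, would stop near its middle. A slope of order $\sqrt Y$ in the $z$ direction lets the term in $z^2$ carry the step almost to the far saddle. There the process starts again, with $Y$ replaced by a quantity of order $Y^{1/3}$.

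In each example we specify a small positive function $Y$ and, where $f_x>0$, write

$$\nabla f=f_x\cdot(1,\sigma,\tau),\qquad \rho=\tau^2/Y.$$

We define a set $\Omega$ by the conditions $0<Y\le\eta$ and $\rho_-\le\rho\le\rho_+$, together with some closed *side conditions*. Here $\eta$ is a sufficiently small constant. The symbols $O$, $o$ and $\asymp$ refer to $Y\to0$ and are uniform. A *crossing* is a continuous curve in $\Omega$ along which $\rho$ goes from $\rho_-$ to $\rho_+$. We verify three properties.

**(A)** For every small $\varepsilon>0$ there is a crossing on which $Y=\varepsilon$.

**(B)** The step from $p\in\Omega$ has length at least 1. It ends at abscissa $1-s$, where $s$ is continuous in $p$. For some $c_0>0$, we have $s>c_0$ when $\rho=\rho_-$ and $s<-c_0$ when $\rho=\rho_+$.

**(C)** There is a constant $A>0$ such that, whenever $s>0$ and
$$\rho_-/2\le AY/s^3\le2\rho_+, \tag{6}$$
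one or two steps followed by an isometry preserving $f$ take $p$ to a point $p'$ satisfying the side conditions. The point $p'$ is continuous in $p$, and
$$Y(p')\asymp s\asymp Y^{1/3},\qquad \rho(p')=(1+o(1))\,AY/s^3.$$

EXAMPLE 1. $f=y(1-x^2)-y^2+2z^2$, so that
$$\nabla f=(-2xy,\ 1-x^2-2y,\ 4z).$$
Take $Y=y$ and $[\rho_-,\rho_+]=[\frac15,\frac29]$. The side conditions are

$$-1\le x\le-\tfrac12,\qquad z\ge0,\qquad |\sigma+\tau^2/3|\le Y^{3/2}.$$

On $\Omega$ we have $Y\le f_x\le2Y$ and $\sigma=O(Y)$. The equations $f_y=\sigma f_x$ and $f_z=\tau f_x$ give

$$x=-1+Y+O(Y^2),\qquad z=O(Y^{3/2}).$$

In particular $\Omega$ lies in the interior of $B$. Solving these two equations for $x$ and $z$, with $y=\varepsilon$, $\tau=\sqrt{\rho\varepsilon}$ and $\sigma=-\tau^2/3$, gives (A).

Along the search ray,

$$f\big(p+u(1,\sigma,\tau)\big)=Y\psi(u)+O(Y^{3/2}),\qquad \psi(u)=\Big(1-\frac{\rho u}3\Big)u(2-u)+2\rho u^2,$$

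where the error bound applies to each coefficient of this cubic in $u$. We have

$$\psi'(u)=2-2u+\rho\big(\tfrac83u+u^2\big).$$

For $\rho\in[\frac15,\frac29]$, $\psi''$ is negative on $[0,3]$, and $\psi'(\frac32)>0>\psi'(3)$. The step therefore ends at a simple zero of the derivative, within $o(1)$ of the zero of $\psi'$ in $(\frac32,3)$. Also $\psi'(2)=\frac{28}3\rho-2$ is negative at $\rho=\frac15$ and positive at $\rho=\frac29$. This proves (B).

Now let $s\asymp Y^{1/3}$. The step ends at $u=2+o(1)$, so $\rho=\frac3{14}+o(1)$. Apply the reflection $x\mapsto-x$ at this stage; it commutes with taking steps. The endpoint becomes $(-1+s,y_1,z_1)$, where

$$y_1=O(s^3),\qquad z_1>0,\qquad z_1^2=(4\rho+o(1))Y=(\tfrac67+o(1))Y.$$

This point is also interior to $B$. At it $f_y=2s(1+O(s))$, and $\nabla f=f_y\cdot(\mu,1,\nu)$ with

$$\mu=O(s^2),\qquad \nu=\frac{2z_1}{s}\,(1+O(s))\asymp s^{1/2}.$$

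Move from it by $r(\mu,1,\nu)$. The first derivative of $f$ in $r$ is $2s(1+O(s))$ at $r=0$, and the second derivative is $-2+O(s)$ for $0\le r\le1$. So the second step ends at $r=s(1+O(s))$. Its endpoint $p'=(x',y',z')$ is continuous in $p$ and satisfies

$$x'=-1+s+O(s^3),\qquad y'=s(1+O(s)),\qquad z'=3z_1(1+O(s)).$$

Consequently $f_x(p')=2s(1+O(s))$ and

$$\tau'=\frac{6z_1}{s}(1+O(s))=3\nu(1+O(s)).$$

Orthogonality of consecutive gradients gives

$$\sigma'=-\mu-\nu\tau'=-\tau'^2/3+O(s^2).$$

Thus $p'$ satisfies the side conditions. Finally $\rho(p')=(36+o(1))z_1^2/s^3$, which proves (C) with $A=216/7$.

EXAMPLE 2. $f=(1-x^2)(1-y^2)+z^2-z^4$, so that
$$\nabla f=\big(-2x(1-y^2),\ -2y(1-x^2),\ 2z-4z^3\big).$$
Take $Y=1-y^2$ and $[\rho_-,\rho_+]=[\frac25,\frac35]$. The side conditions are

$$x,y\in[-1,-\tfrac12],\qquad 0\le z\le\tfrac12,\qquad |\sigma|\le Y^{7/4}.$$

On $\Omega$ we have $Y\le f_x\le2Y$, $1-x^2=O(Y^{11/4})$ and $z=O(Y^{3/2})$. For (A), take $x=-1$ and $y=-\sqrt{1-\varepsilon}$, and let $z$ be the small root of $2z-4z^3=2\varepsilon\sqrt{\rho\varepsilon}$.

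Write $f(p+u(1,\sigma,\tau))=\sum_{i=0}^4a_iu^i$. Expansion gives

$$a_1=(2+o(1))Y,\qquad a_2=-(1-\rho+o(1))Y,$$
$$a_3=O(Y^{7/4}),\qquad a_4=-(\rho^2+o(1))Y^2.$$

Since $a_3^2=o(a_2a_4)$, the second derivative has no real zero. So $f$ is strictly concave on the whole line. Its maximum is at $u=1/(1-\rho)+o(1)$, which proves (B).

If $s\asymp Y^{1/3}$, then $\rho=\frac12+o(1)$. The step ends at $(1-s,y_1,z_1)$, where $z_1>0$ and

$$1-y_1^2=(1+o(1))Y,\qquad z_1^2=(2+o(1))Y.$$

The quarter turn $(x,y,z)\mapsto(y,-x,z)$ takes this point to $p'=(y_1,-1+s,z_1)$. There

$$Y(p')=(2+o(1))s,\qquad \sigma'=O(s^2),\qquad \tau'=(1+o(1))\frac{z_1}{2s}.$$

The side conditions hold, and (C) follows with $A=\frac14$.

THEOREM 4. *Let $f$ be the polynomial of Example 1 or Example 2.*

(a) *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some finite steepest ascent path has $|\nabla f|\ge\varepsilon$ at every vertex and contains at least $c\log\log(1/\varepsilon)$ steps of length at least 1. It lies in $B$ in Example 1, and in $[-1,1]^3$ in Example 2. In Example 2, $f$ is strictly concave on every line searched.*

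(b) *There is a bounded steepest ascent sequence $\dots,p_{-2},p_{-1},p_0$ whose limit points, as $n\to-\infty$, are exactly the two points $(\pm1,0,0)$ in Example 1, and exactly the four points $(\pm1,\pm1,0)$ in Example 2.*

*Proof.* (a) We use a shooting argument. Take $\eta$ so small that (C) gives

$$Y(p)^{1/2}\le Y(p')\le Y(p)^{1/4}. \tag{7}$$

Consider a crossing on which $Y\le\eta^4$. By (B), the continuous function $s^3/(AY)$ passes along it from a value above $2/\rho_-$ to a negative value. Hence there is a subcurve on which (6) holds, and along which $AY/s^3$ goes from $\rho_-/2$ to $2\rho_+$. By (C), $\rho(p')$ then goes from below $\rho_-$ to above $\rho_+$. By (7), $Y(p')\le\eta$. So $p\mapsto p'$ maps a smaller subcurve onto a new crossing.

Start with the crossing in (A), and repeat this construction as long as $Y\le\eta^4$ on the whole of the current crossing. By (7), the process stops after some number $N$ of rounds. The last crossing has a point with $Y>\eta^4$. Thus $\varepsilon^{4^{-N}}>\eta^4$, that is,

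$$4^N>\frac{\log(1/\varepsilon)}{4\log(1/\eta)}.$$

Trace that point back to the first crossing and undo the isometries. The result is an ascent path with $N$ steps of length at least 1. The gradient norm is at least $Y\ge\varepsilon$ at the vertices corresponding to points of $\Omega$. It is at least $s\ge\varepsilon$ at the intermediate vertices of Example 1. The location of the vertices and the concavity were established in the examples.

(b) Let $\varepsilon\to0$ in (a). By (7), the point of $\Omega$ occurring $j$ rounds before the last has

$$\eta^{4^{j+1}}\le Y\le\eta^{2^j}.$$

For each $j$ this defines a compact subset of $\Omega$. Condition (6) is closed there, and $p\mapsto p'$ is continuous. A diagonal subsequence therefore yields an infinite backward orbit of $p\mapsto p'$, along which $Y\to0$.

This orbit tends to $(-1,0,0)$ in Example 1, as do its intermediate vertices after reflection. It tends to $(-1,-1,0)$ in Example 2. Undoing the reflections or quarter turns gives the stated limit points. ∎

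We can now answer the question of §1.

THEOREM 5. *$L(d,k)$ is finite if and only if $d\le2$ or $k\le2$. If $d\ge3$ and $k\ge3$, then for all sufficiently small $\delta>0$,*

$$c\,\log\log\frac1\delta\ \le\ L(d,k,\delta)\ \le\ C(d,k)\,\log\log\frac1\delta,$$

*where $c>0$ is an absolute constant.*

*Proof.* Finiteness was proved in §3. The upper bound is Theorem 3 with $\theta=k^{-2}$.

For the lower bound, divide the cubic of Example 1 by 3, so that $|f|\le1$ on $B$, and regard it as a function of $d$ variables. Neither operation changes its ascent paths. Apply Theorem 4(a) with $\varepsilon=3\delta$. Letting $\delta\to0$ gives $L(d,k)=\infty$. ∎

## 6. Problems and comments

Each step in Theorem 4(a) ends at the first zero of the directional derivative, and that zero is simple. Each of these finite paths therefore persists under small changes of the starting point and of the coefficients. So any prescribed length is exceeded from an open set of starting points, although that set may be very small. For the same reason, subtracting a small multiple of $|p|^4$ from the cubic shows that lengths remain unbounded over quartics tending to $-\infty$.

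Wolfe asked for concave or quasi-concave functions whose ascent sequences have two or four limit points. Theorem 4(b) does not answer that question, since our functions are neither and the limits are taken backward in time. It shows instead that the two directions of time differ. On a polynomial, a bounded steepest ascent sequence converges forward but need not converge backward. A bounded gradient trajectory has finite length and converges in both directions.

Our upper bounds use monotonicity along each step, or at least (1). We do not assert them for Cauchy's rule, which takes the absolute maximum on the ray and may cross a valley to reach it. By Example 2, the lower bound holds for that rule when $d\ge3$ and $k\ge4$.

Three problems remain.

(i) What is the true order of $L(2,k)$? For gradient trajectories the bound of [4] is linear in $k$, and we have no reason to think that the exponent in Theorem 1 is best.

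(ii) For a fixed real-analytic function in the plane, are the lengths of the steepest ascent paths in a compact set bounded?

(iii) For a fixed polynomial and a starting point uniformly distributed in $B$, does the length traveled before leaving $B$ have finite expectation?
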